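\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TT}{(\mathrm{TL}|\mathrm{TL})}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\three}{\mathbf{3}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\spn}{span}

\title{The Number of Equalities Needed to Characterize
Independence of Temporal Conditionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tyszkiewicz, Hoffmann and Ramer asked whether independence of arbitrary
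temporal conditional events can be characterized by equalities of
asymptotic probabilities. They expected that no fixed number of
equalities would do. We determine the order of this number for
characterizations which use compounds of the two conditionals, i.e.,
conditionals built from them by connectives.

For conditionals with $m$ and $n$ states there is a list of $O(m^2n^2)$
product rules, depending on $m$ and $n$ only, which characterizes
independence. The list is found by a random choice. Conversely, for
$m,n\ge6$ we construct a pair over $O(\log mn)$ basic events whose
independence cannot be determined from fewer than $\Omega(m^2n^2)$
probabilities of compounds. If the set of basic events is fixed, with at
least three elements, and the list may depend on the pair, the
worst-case number is $\Theta(\log mn)$ for $m,n\ge3$. The restriction to
compounds is essential: with unrestricted auxiliary conditionals one
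equality suffices.

We also show that any dependence is visible by time $mn+\max(m,n)-1$,
and that for all $m,n\ge2$ it can first appear at time $(m-1)(n-1)$.
\end{abstract}

\section{Preliminaries and statement of the problem}

\subsection{The problem of independence}

In the temporal calculus $\TT$ of \cite{TRH}, a conditional event is a
three-valued stochastic process, produced by a finite machine which
reads the outcomes of a repeated experiment. Two conditionals are
independent when these processes are. This is one of the advantages of
$\TT$ over conditional event algebras put forward in \cite{THR}.

Independence of two ordinary events is expressed by one product rule.
Section~5.2 of \cite{THR} asks what replaces this rule for conditionals,
and answers the question in two cases. For present tense conditionals
four equalities of asymptotic probabilities suffice. For \emph{strong}
independence, which concerns the internal states of the machines, the
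count given there is $(mn+1)^{mn}$, where $m$ and $n$ are the numbers of
states. It rests on a lemma saying that the two state processes are
independent once they are independent until time $mn+1$. Independence of
general conditionals is left open, with the conjecture that the number
of equalities has to depend on the conditionals.

We give a characterization for all conditionals and show that it is
optimal up to a constant factor. It consists of $O(m^2n^2)$ product
rules (Theorem~\ref{upper}), and the same bound holds for strong
independence (Corollary~\ref{strong}). In the other direction, there are
pairs for which $\Omega(m^2n^2)$ probabilities of compounds are
necessary, even if the compounds are chosen for the pair and their
probabilities are processed in an arbitrary way (Theorem~\ref{lower}).

These pairs use a growing number of basic events. Over a fixed set of at
least three basic events the number needed is still unbounded, and its
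order is $\log mn$ (Theorem~\ref{fixed}). So the conjecture is true for
characterizations by connectives. It becomes false if the auxiliary
conditionals may inspect the basic events directly
(Proposition~\ref{single}).

Finally, the time bound $mn+1$ extends to general conditionals at the
cost of an additive term $\max(m,n)-2$. As both sizes grow, its leading
term cannot be lowered (Theorem~\ref{horizon}).

\paragraph{Earlier work.}
We know of no previous treatment of the question apart from \cite{THR},
but several general methods bear on it. The classical equivalence test
for weighted automata \cite{Paz,Tzeng}, applied to the joint law and the
product of its marginals, gives the time bound $2mn-1$. It therefore
gives a finite characterization of exponential length, which we regard
as folklore. For given probabilities it also finds a witness of
dependence in polynomial time. That witness depends on the probabilities,
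whereas a characterization must be written down before they are known.

Test sets whose size is linear in the number of parameters go back to
Heintz and Schnorr \cite{HS}, who draw test points from a large range. A
recent result of this kind \cite{GGU} uses generic linear measurements
from an irreducible variety. Events supply only measurements with
coefficients $0$ and $1$, and for these the direct argument loses a
factor $\log mn$. We remove this factor with the Littlewood--Offord
inequality and a separate treatment of sparse matrices.

The example behind Theorem~\ref{lower} imitates a Bell experiment, in
which each of two parties has a setting and an outcome. Its dimension
count is of the kind used for Bell polytopes \cite{Pironio}. An analogous
counting question for L\'evy processes is answered in \cite{Bog}: there,
six values of the joint characteristic function, compared with the
marginal ones, decide independence.

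\section{The tools}

\subsection{Conditionals and their compounds}

Let $\E$ be a finite set of basic events, let $\Omega=2^{\E}$ be the set
of atoms, and let $\three=\{0,1,\bot\}$. A \emph{Moore machine} is a
deterministic finite automaton over $\Omega$ whose states carry outputs
from $\three$. After each letter it emits the output of the state just
entered. It is \emph{counter-free} if no word cyclically permutes two or
more distinct states. For example, a machine whose only cycles are loops
is counter-free.

A \emph{conditional} is a function $c:\Omega^+\to\three$ giving the last
output of a counter-free Moore machine. These are exactly the functions
definable in $\TT$ \cite[Theorem~4]{TRH}. We write $c_+(w)$ for the whole
output word on input $w$. We say that $c$ \emph{has $m$ states} if some
such machine for $c$ has at most $m$ states.

An \emph{assignment} is a probability distribution $\Pr$ on $\Omega$.
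The letters $\omega_1,\omega_2,\dots$ are drawn independently from it,
and $c$ becomes the process $c(\omega_1\dots\omega_t)$, $t\ge1$. Two
conditionals are \emph{independent} if their processes are. The
\emph{asymptotic probability} of $c$ is
\[
\Pr(c)=\lim_{t\to\infty}
\frac{\Pr(c(\omega_1\dots\omega_t)=1)}{\Pr(c(\omega_1\dots\omega_t)\ne\bot)}.
\]
It is undefined unless the denominators are eventually positive and the
limit exists.

An event determined by the first $t$ letters can be viewed as a
conditional, which is $0$ before time $t$ and reports the event from
then on. Its asymptotic probability is the probability of the event. For
$A\subseteq\three^t$, let $c_A$ be the conditional obtained in this way
from the event $c_+(\omega_1\dots\omega_t)\in A$.

\begin{definition}
A conditional $e$ is a \emph{compound} of $c$ and $d$ if $e(w)$ depends
only on $c_+(w)$ and $d_+(w)$.

Let $\kappa(c,d)$ be the least $r$ for which there are compounds
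$e_1,\dots,e_r$ with the following property: as $\Pr$ ranges over all
assignments, the tuple $(\Pr(e_1),\dots,\Pr(e_r))$ determines whether
$c$ and $d$ are independent. Here ``undefined'' is a permitted entry.
\end{definition}

The first condition is the extensionality required of connectives in
\cite[Section~2.1]{TRH}. Thus every conditional formed from $c$ and $d$
by present or past tense connectives, re-conditioning included, is a
compound. So are $c_A$, $d_B$ and $c_A\land d_B$.

We count probabilities because several polynomial equations can always
be merged into one by summing squares. A characterization by $r$ product
rules between compounds gives $\kappa(c,d)\le3r$.

Following the reduction in \cite{THR}, we take \emph{strong
independence} to mean independence of the state processes of the two
minimal machines. It is strictly stronger than independence. For
instance, let $\Pr(a)=1/2$, let $c$ report whether the value of $a$ has
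just changed, and let $d$ report the first value of $a$. Then $c$ and
$d$ are independent, although both minimal machines store the first
value of $a$ at time $1$.

\subsection{The matrices of a pair}

Fix two machines with state sets $\{1,\dots,m\}$ and $\{1,\dots,n\}$,
both starting in state $1$, and fix an assignment. Smaller machines are
padded with unreachable states.

Let $S_x(i,i')$ be the probability that the first machine moves from $i$
to $i'$ and emits $x$. Define $T_y$ in the same way for the second
machine, and the $mn\times mn$ matrices $J_{xy}$ for the two machines
reading the same letter. Extend this notation multiplicatively to words.

Let $\eta$ be the unit row vector of the pair $(1,1)$, and let $\one$
denote a column of ones. For a pair $w=(u,v)$ of output words of common
length $|w|$, put
\[
\mu_w=\eta J_w,\qquad \pi_w=\eta(S_u\otimes T_v),\qquad
P(w)=\mu_w\one,\qquad Q(w)=\pi_w\one .
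\]
Then $P$ is the joint law of the outputs and $Q$ is the product of its
marginals. Independence means $P=Q$. \emph{Independence until time $t$}
means $P(w)=Q(w)$ for $|w|\le t$. Throughout,
\[
N=mn,\qquad L=mn+\max(m,n)-1<2N .
\]

\subsection{Two classical inequalities}

Besides Hoeffding's bound for binomial tails, we use the following.

\paragraph{Littlewood--Offord inequality \cite{Erdos}.}
If a real vector has at least $t\ge1$ nonzero entries, then its sum over
a uniformly random set of positions is zero with probability at most
$2^{-t}\binom{t}{\lfloor t/2\rfloor}$. This number is at most
$\min(1/2,t^{-1/2})$.

\paragraph{B\'ezout's inequality \cite{Heintz}.}
Let $W\subseteq\C^K$ be an irreducible variety, and let $f$ be a
polynomial of degree at most $\Delta$ which does not vanish identically
on $W$. Then the irreducible components of $W\cap\{f=0\}$ have dimension
$\dim W-1$, and their degrees add up to at most $\Delta\deg W$.

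\section{How long dependence can stay hidden}

\begin{theorem}\label{horizon}
\begin{enumerate}
\item If conditionals with $m$ and $n$ states are independent until time
$L=mn+\max(m,n)-1$, then they are independent. The same holds for Moore
machines with any finite output alphabets.
\item For all $m,n\ge2$ there are a set of basic events, two-valued
conditionals with $m$ and $n$ states, and an assignment, such that the
conditionals are independent until time $(m-1)(n-1)-1$ but not until
time $(m-1)(n-1)$.
\end{enumerate}
\end{theorem}

We begin with a property of the product law. Put $h=\max(m,n)-1$, so
that $L=mn+h$.

\begin{lemma}\label{observe}
If a row vector $\xi$ satisfies $\xi(S_u\otimes T_v)\one=0$ whenever
$|u|=|v|=h$, then it satisfies this equality for all $u,v$.
\end{lemma}
\begin{proof}
Let $F_t=\spn\{S_u\one:|u|=t\}\subseteq\R^m$. Since
$\sum_xS_x\one=\one$, we have $F_t\subseteq F_{t+1}$. Since
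$F_{t+1}=\sum_xS_xF_t$, the sequence is constant from its first
repetition on. As $\dim F_0=1$, every $F_t$ lies in
$F_{m-1}\subseteq F_h$. The same holds for the spaces $G_t$ of the
second machine. By hypothesis $\xi$ annihilates $F_h\otimes G_h$, which
contains every vector $S_u\one\otimes T_v\one$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{horizon}]
1. Let $w$ be a shortest word with $P(w)\ne Q(w)$, and suppose that
$|w|>L$. Write $w=w_1w_2$ with $|w_1|=mn$. The spaces
$\spn\{\mu_z:|z|\le t\}\subseteq\R^{mn}$ increase and are constant from
their first repetition on. Hence
\[
\mu_{w_1}=\sum_{|z|<mn}\lambda_z\mu_z
\]
for some real $\lambda_z$. Consequently
$P(w_1w')=\sum_z\lambda_zP(zw')$ for all $w'$.

For $|w'|=h$ all the words in this identity have length at most $L$, so
it also holds with $Q$ in place of $P$. Lemma~\ref{observe}, applied to
$\xi=\pi_{w_1}-\sum_z\lambda_z\pi_z$, extends the identity for $Q$ to all
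$w'$. Taking $w'=w_2$, we get
\[
(P-Q)(w)=\sum_z\lambda_z\,(P-Q)(zw_2).
\]
The right-hand side is zero by the minimality of $w$, a contradiction.

\medskip
2. Put $H=(m-1)(n-1)$. Let $S$ be the upper triangular stochastic
$m\times m$ matrix with $S(i,i)=2^{i-m}$ and with the rest of row $i$
spread evenly over the columns $i+1,\dots,m$. Let $T$ be the analogous
$n\times n$ matrix with $T(j,j)=3^{j-n}$. Obtain $S'$ and $T'$ by
deleting the last row and column.

The diagonal of $S'$ increases and the entries above it are positive.
Back substitution therefore shows that each eigenvalue of $S'$ has a
right eigenvector with positive first coordinate. The same is true of
$T'$. Thus $S'\otimes T'$ has $H$ distinct eigenvalues $2^{i-m}3^{j-n}$,
and $\eta$ annihilates none of its eigenvectors. By Vandermonde's
determinant, the rows $\eta(S'\otimes T')^t$ with $0\le t<H$ are
linearly independent. Choose a column vector $\zeta$ with
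\begin{equation}\label{zeta}
\eta(S'\otimes T')^t\zeta=0\quad(0\le t<H-1),\qquad
\eta(S'\otimes T')^{H-1}\zeta=1,
\end{equation}
and extend it by zero to the pairs $(i,j)$ with $i=m$ or $j=n$.

A letter is a pair $(f,g)$ of self-maps of the two state sets with
$f(i)\ge i$ and $g(j)\ge j$. We code letters by atoms, and let unused
atoms have probability zero and act as the identity. The first machine
moves from $i$ to $f(i)$. It emits $0$ in state $m$ and $1$ elsewhere.
The second machine is defined likewise from $g$. All cycles are loops,
so both machines are counter-free.

Start with the distribution under which all the values $f(i)$ and $g(j)$
are independent, with laws $S(i,\cdot)$ and $T(j,\cdot)$. For $i<m$ the
variable
\[
\chi_i(f)=\frac{1[f(i)=m-1]-1[f(i)=m]}{S(i,f(i))}
\]
has mean zero. Define $\chi'_j(g)$ for $j<n$ in the same way. Our
assignment is this distribution multiplied by the density
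\[
1+\varepsilon\sum_{i<m,\;j<n}\zeta(i,j)\chi_i(f)\chi'_j(g),
\]
where $\varepsilon>0$ is small enough to keep the density positive.

The separate laws of $f$ and $g$ do not change. In the law of
$(f(i),g(j))$, all terms of the sum average to zero except the one
indexed by $(i,j)$. Hence the transition matrix of the pair is
\[
S\otimes T+\varepsilon\,\zeta\beta,\qquad
\beta=(\delta_{m-1}-\delta_m)\otimes(\delta_{n-1}-\delta_n),
\]
where the $\delta_i$ are unit row vectors.

If an output $0$ occurs in $w$, then $\pi_w$ is supported on pairs with
$i=m$ or $j=n$, so $\pi_w\zeta=0$. For $w=(1^t,1^t)$, the number
$\pi_w\zeta$ is given by \eqref{zeta}. Thus $\pi_w\zeta=0$ whenever
$|w|<H-1$, and induction gives $\mu_w=\pi_w$ for $|w|\le H-1$. One more
step gives $P(1^H,1^H)=Q(1^H,1^H)+\varepsilon$.
\end{proof}

\section{Characterizations of independence}

For $u,v\in\three^L$ let
\begin{equation}\label{D}
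D(u,v)=P(u,v)-\Bigl(\sum_{v'}P(u,v')\Bigr)\Bigl(\sum_{u'}P(u',v)\Bigr).
\end{equation}
By Theorem~\ref{horizon}, $c$ and $d$ are independent iff $D=0$. The sum
of $D$ over a rectangle $A\times B$ is
$\Pr(c_A\land d_B)-\Pr(c_A)\Pr(d_B)$. So we need a short list of
rectangles which detects every nonzero $D$ that can occur.

\subsection{One list for all conditionals of given sizes}

\begin{theorem}\label{upper}
For all $m,n$ there are $r=O(m^2n^2)$ pairs of sets
$A_i,B_i\subseteq\three^L$ with the following property. For every set of
basic events, every assignment, and all conditionals $c,d$ with $m$ and
$n$ states, $c$ and $d$ are independent iff
\[
\Pr(c_{A_i}\land d_{B_i})=\Pr(c_{A_i})\Pr(d_{B_i}),\qquad i=1,\dots,r .
\]
In particular, $\kappa(c,d)=O(m^2n^2)$.
\end{theorem}

We need two lemmas. The first replaces a union bound over a continuum of
parameters by a finite one. It combines the use of B\'ezout's inequality
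in \cite{HS} with the sample compression argument of \cite{LW}. We write
$\Prob$ for probabilities concerning the random choice of tests.

\begin{lemma}\label{miss}
Let $f_1,\dots,f_r$ be independent random real polynomials in $K$
variables, of degree at most $\Delta$, each with finitely many possible
values. Let $\Theta_1,\dots,\Theta_r\subseteq\R^K$ be fixed sets such
that $\Prob(f_i(\theta)=0)\le\delta$ for all $\theta\in\Theta_i$. Call
$i$ a \emph{miss} at $\theta$ if $\theta\in\Theta_i$ and
$f_i(\theta)=0$. Then
\[
\Prob(\text{some $\theta$ has at least $\ell$ misses})
\le(r\Delta+1)^K\,\Prob\bigl(\Bin(r,\delta)\ge\ell-K\bigr).
\]
\end{lemma}
\begin{proof}
For each sequence $\sigma$ of distinct indices we define a family
$\W_\sigma$ of irreducible varieties. For the empty sequence it is
$\{\C^K\}$. The family $\W_{\sigma i}$ consists of the components of
$W\cap\{f_i=0\}$, for those $W\in\W_\sigma$ on which $f_i$ does not
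vanish identically. If $\sigma$ has length $j$, then by B\'ezout's
inequality $\W_\sigma$ has at most $\Delta^j$ members, all of dimension
$K-j$. It depends only on the $f_i$ with $i\in\sigma$.

Suppose that $\theta$ has at least $\ell$ misses. Start with $W=\C^K$.
While there is a miss $i$ such that $f_i$ does not vanish identically on
$W$, replace $W$ by a component of $W\cap\{f_i=0\}$ containing $\theta$.
This stops at some $W\in\W_\sigma$ with $\sigma$ of length at most $K$.
At least $\ell-K$ indices $i\notin\sigma$ then satisfy
\begin{equation}\label{vanish}
W\cap\Theta_i\ne\varnothing\quad\text{and}\quad
f_i\text{ vanishes identically on }W.
\end{equation}

Now fix $\sigma$, condition on the $f_i$ with $i\in\sigma$, and fix
$W\in\W_\sigma$. The events \eqref{vanish} for $i\notin\sigma$ are
independent. Each has probability at most $\delta$, as one sees by
evaluating $f_i$ at a point of $W\cap\Theta_i$. The claim follows on
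summing over $W$ and $\sigma$, since
$\sum_{j\le K}r^j\Delta^j\le(r\Delta+1)^K$.
\end{proof}

A fixed nonzero matrix has zero sum over a uniformly random rectangle
$A\times B$ with probability at most $3/4$. Indeed, with probability at
least $1/2$ a chosen nonzero column has nonzero sum over $A$. Given such
an $A$, the total over $B$ is nonzero with probability at least $1/2$.

Lemma~\ref{miss} with $\delta=3/4$ would give $O(N^2\log N)$ rectangles.
The next lemma saves the logarithm.

\begin{lemma}\label{rect}
Let $U$ and $V$ have at most $(3N)^{2N}$ elements each. Let $D_\theta$ be
a $U\times V$ matrix whose entries are real polynomials of degree at
most $4N$ in $\theta\in\R^{9N^2}$. Then there are $O(N^2)$ rectangles
such that every nonzero $D_\theta$ has nonzero sum over one of them. The
implied constant is absolute.
\end{lemma}
\begin{proof}
For bounded $N$ take all one-element rectangles. Let $N$ be large, and
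put $r=2000N^2$ and $q=\lceil N^{1/4}\rceil$. Choose $A_i\subseteq U$ and
$B_i\subseteq V$, $i\le r$, uniformly and independently. Let
$y_i(\theta)$ be the sum of the rows of $D_\theta$ indexed by $A_i$. We
claim that each of the following holds with probability tending to $1$.
\begin{enumerate}
\item[(a)] For every $\theta$, fewer than $r/8$ indices $i$ are such
that $y_i(\theta)$ has at least $q/8$ nonzero entries and has zero sum
over $B_i$.
\item[(b)] For every $\theta$, each nonzero column of $D_\theta$ has
nonzero sum over at least $r/4$ of the sets $A_i$.
\item[(c)] Every nonzero real $U\times V$ matrix with at most $q^2$
nonzero entries has nonzero sum over some $A_i\times B_i$.
\end{enumerate}

For (a), condition on the $A_i$. Let $f_i(\theta)$ be the sum of
$y_i(\theta)$ over $B_i$, and let $\Theta_i$ be the set on which $y_i$
has at least $q/8$ nonzero entries. By the Littlewood--Offord inequality
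we may take $\delta=3N^{-1/8}$. Apply Lemma~\ref{miss} with $K=9N^2$,
$\Delta=4N$ and $\ell=r/8=250N^2$. The probability of failure is at most
\begin{equation}\label{dense}
(8000N^3+1)^{9N^2}\,2^r\,\delta^{241N^2}
=\exp\Bigl(\bigl(27-\tfrac{241}{8}+o(1)\bigr)N^2\ln N\Bigr)
\le e^{-N^2\ln N}.
\end{equation}

For (b), first fix a column index. Let $f_i$ be the sum of that column
over $A_i$, and let $\Theta_i$ be the set on which the column has at
least $q$ nonzero entries. Then \eqref{dense} bounds the probability
that some $\theta$ has $r/8$ misses. There are only $e^{O(N\ln N)}$
column indices, so (b) holds for all columns with at least $q$ nonzero
entries.

For the other columns, fix a set of at most $q$ positions and treat the
entries in these positions as the variables. Apply Lemma~\ref{miss} with
$K\le q$, $\Delta=1$, $\Theta_i=\R^K\setminus\{0\}$, $\delta=1/2$ and
$\ell=3r/4$. By Hoeffding's inequality the resulting bound is
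$e^{-\Omega(N^2)}$. There are only $e^{O(N^{5/4}\ln N)}$ sets of
positions, which proves (b).

For (c), argue as in the previous paragraph, with $K\le q^2$,
$\delta=3/4$ and $\ell=r$. The bound is again $e^{-\Omega(N^2)}$, and
there are $e^{O(N^{3/2}\ln N)}$ sets of positions.

By symmetry, the versions of (a) and (b) with rows and columns exchanged
also hold with probability tending to $1$. Fix rectangles with all five
properties, and let $D_\theta\ne0$.

If $D_\theta$ has fewer than $q$ nonzero rows and fewer than $q$ nonzero
columns, then (c) applies. Otherwise, by symmetry, we may select $q$
nonzero columns. By (b), the vectors $y_i(\theta)$ together have at
least $rq/4$ nonzero entries in these columns. Hence at least $r/8$ of
the vectors have at least $q/8$ nonzero entries, for otherwise the total
would be less than $(r/8)q+r(q/8)=rq/4$. By (a), one of these vectors
has nonzero sum over its $B_i$.
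\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Regard the $9N^2$ entries of the matrices $J_{xy}$ as variables. The
entries of \eqref{D} are polynomials in them of degree at most
$2L<4N$, and these polynomials depend only on $m$ and $n$. Apply
Lemma~\ref{rect} with $U=V=\three^L$.
\end{proof}

\begin{corollary}\label{strong}
Strong independence of two conditionals with $m$ and $n$ states is
characterized, for all assignments at once, by $O(m^2n^2)$ product
rules. Each rule pairs an event concerning the run of the first minimal
machine with an event concerning the run of the second.
\end{corollary}
\begin{proof}
Let each minimal machine emit the name of its state. Part~1 of
Theorem~\ref{horizon} still applies. There are at most $N^{2N}$ output
words of length $L$ on each side. The entries of \eqref{D} are
polynomials of degree less than $4N$ in the $N^2$ transition
probabilities of the pair. Apply Lemma~\ref{rect}. The resulting events
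depend on the first $L$ letters only, so they are conditionals.
\end{proof}

\subsection{Unrestricted auxiliary conditionals}

A compound sees a single run of the two machines. A conditional with
access to the basic events can simulate several independent runs, and
the problem then collapses. The proof below combines the sum-of-squares
identity behind the Hilbert--Schmidt independence criterion \cite{GBSS}
with von Neumann's fair coin \cite{vN}.

\begin{proposition}\label{single}
For all conditionals $c,d$ there are two-valued conditionals
$\varphi,\psi$ such that, under every assignment, $c$ and $d$ are
independent iff $\Pr(\varphi)=\Pr(\psi)$.
\end{proposition}
\begin{proof}
Cut the first $4L$ letters into four blocks of length $L$. Let $X^j$ and
$Y^j$ be the output words of the two machines started afresh on block
$j$. Consider the events
\begin{align*}
E_1&=\{X^1=X^2,\ Y^1=Y^2\},\\
E_2&=\{X^1=X^2,\ Y^1=Y^3\},\\
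E_3&=\{X^1=X^2,\ Y^3=Y^4\}.
\end{align*}
Expanding the square gives
$\sum_{u,v}D(u,v)^2=\Pr(E_1)-2\Pr(E_2)+\Pr(E_3)$.

Order $\Omega$ linearly, and let $\omega,\omega'$ be the next two
letters. Put
\[
\varphi=(\omega<\omega'\land E_1)\lor(\omega>\omega'\land E_3),\qquad
\psi=(\omega\ne\omega')\land E_2 .
\]
Then $\Pr(\varphi)-\Pr(\psi)=\Pr(\omega<\omega')\sum_{u,v}D(u,v)^2$. The
first factor vanishes only when $\Pr$ is a point mass, and in that case
$D=0$ as well.
\end{proof}

\section{Lower bounds}

\subsection{Optimality of the general characterization}

\begin{theorem}\label{lower}
For all $k,l\ge1$ there are conditionals $c,d$ over $2k+2l+4$ basic
events, with $2^{k+2}-2$ and $2^{l+2}-2$ states, such that
\[
\kappa(c,d)\ge(4^k-1)(4^l-1).
\]
Consequently, for all $m,n\ge6$ some pair with $m$ and $n$ states has
$\kappa(c,d)\ge10^{-4}m^2n^2$.

The bound persists if only strictly positive assignments are admitted,
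if each compound may be chosen after the earlier probabilities are
known, and if compounds are replaced by conditionals depending on the
runs of the two machines. It also applies to strong independence.
\end{theorem}

\paragraph{The machines.}
The machine $\A_k$ uses basic events $a,b,s_1,\dots,s_{2k}$. Let
$s\in\{0,1\}^{2k}$ be the word formed by the values of
$s_1,\dots,s_{2k}$ in the current letter. Below, $x$ and $z$ range over
binary words of lengths $1,\dots,k$.
\begin{itemize}
\item The initial state has output $\bot$. The machine stays there while
$b$ is false. When $b$ is true, it moves to $\langle a\rangle$, where
$a$ stands for the current value of that event.
\item The output of the state $\langle x\rangle$ is the last bit of $x$.
If $|x|<k$, the next state is $\langle xa\rangle$. If $|x|=k$, the
machine \emph{consults} $s$: it moves to $[z]$ if $s=xz$, and to
$\dagger$ if $s$ does not begin with $x$.
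\item The output of the state $[z]$ is the first bit of $z$. The next
state is obtained by deleting that bit, and is $\dagger$ if $|z|=1$.
\item The state $\dagger$ is absorbing and has output $\bot$.
\end{itemize}
There are $2^{k+2}-2$ states, and all cycles are loops. The point of the
construction is that the machine reveals a word of $2k$ bits while never
storing more than $k$ of them.

Let $c$ be computed by $\A_k$. Let $d$ be computed by a copy of $\A_l$
over new basic events $a',b',s'_1,\dots,s'_{2l}$.

\paragraph{The assignments.}
Consider the real $4^k\times4^l$ matrices $\theta$ with zero row and
column sums. They form a space of dimension $(4^k-1)(4^l-1)$. Let
$\Theta$ be the neighbourhood of $0$ in this space where all entries
have absolute value less than $1/2$. For $\theta\in\Theta$ define
$\Pr_\theta$ as follows. The events $a,b,a',b'$ are independent fair
bits, independent of $(s,s')$, and
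\[
\Pr\nolimits_\theta(s=\sigma,\ s'=\sigma')
=4^{-k-l}\bigl(1+\theta(\sigma,\sigma')\bigr).
\]

\begin{lemma}\label{family}
The joint law of the two runs is affine in $\theta\in\Theta$, and lies
between $1/2$ and $3/2$ times the law for $\theta=0$. For $\theta=0$ the
runs are independent. For $\theta\ne0$ the conditionals $c$ and $d$ are
dependent.
\end{lemma}
\begin{proof}
Condition on the values of $a,b,a',b'$ at all times. Almost surely they
determine finite times $\tau$ and $\tau'$ at which the machines consult
$s$ and $s'$. The runs are then functions of $s$ at time $\tau$ and $s'$
at time $\tau'$. This pair is uniform if $\tau\ne\tau'$, and has law
$4^{-k-l}(1+\theta)$ if $\tau=\tau'$. This proves the first assertion.

For $\theta=0$ the machines read independent sets of basic events.

Suppose that $\theta(\sigma,\sigma')\ne0$, and let $t=\max(k,l)+1$. The
output of $c$ begins with $\bot^{t-k-1}\sigma$ with probability
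$2^{-t}4^{-k}$. The output of $d$ begins with $\bot^{t-l-1}\sigma'$ with
probability $2^{-t}4^{-l}$. In both events the consultation takes place
at time $t$. Their intersection therefore has probability equal to the
product of these two numbers times $1+\theta(\sigma,\sigma')$.
\end{proof}

An asymptotic probability is a limit of ratios whose denominators may
tend to zero, and the limit need not exist. We must show that neither
feature supplies extra information.

\begin{lemma}\label{ratio}
Let $e$ be a conditional such that $e(w)$ depends only on the two runs
on $w$. Then either $\Pr_\theta(e)$ is undefined for all
$\theta\in\Theta$, or $\Pr_\theta(e)=\nu(\theta)/\rho(\theta)$ throughout
$\Theta$, where $\nu$ and $\rho$ are affine and $\rho\ge1/2$.
\end{lemma}
\begin{proof}
Let $\nu_t(\theta)$ and $\rho_t(\theta)$ be the probabilities that at
time $t$ the conditional $e$ is true and defined, respectively. By
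Lemma~\ref{family} they are affine in $\theta$, and
\begin{equation}\label{compare}
\nu_t(\theta)\le\rho_t(\theta),\qquad
\tfrac12\rho_t(0)\le\rho_t(\theta)\le\tfrac32\rho_t(0).
\end{equation}

For each possible transition between two pairs of states, select one
letter which causes it. Feed a counter-free machine for $e$ with the
selected letters in place of the actual ones. They produce the same two
runs, so the values of $e$ do not change.

The triples of states of the three machines now form a finite Markov
chain. Along a cycle of this chain the first two components are
constant, so the third machine reads one letter repeatedly. Since that
machine is counter-free, the cycle is a loop. The transition matrix is
therefore triangular in a suitable order, with nonnegative diagonal.

It follows that, for fixed $\theta$ and large $t$, both $\nu_t(\theta)$
and $\rho_t(\theta)$ are finite sums of terms $\gamma t^j\lambda^t$ with
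$\lambda>0$. Such a sum is either eventually zero or asymptotic to a
single term. In particular, a bounded ratio of two such sums converges.

If $\rho_t(0)$ is eventually zero, then \eqref{compare} shows that
$\Pr_\theta(e)$ is always undefined. Otherwise the ratios
$\nu_t(\theta)/\rho_t(0)$ and $\rho_t(\theta)/\rho_t(0)$ are bounded by
\eqref{compare}, and hence converge. Their limits $\nu$ and $\rho$ are
affine, and $\rho\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $e_1,\dots,e_r$ be as in Lemma~\ref{ratio}, with
$r<(4^k-1)(4^l-1)$. If they are chosen adaptively, take the ones chosen
under $\Pr_0$. The requirement that $e_i$ have the same value under
$\Pr_\theta$ as under $\Pr_0$ is either void or has the form
\[
\nu_i(\theta)\rho_i(0)-\nu_i(0)\rho_i(\theta)=0 .
\]
This is one homogeneous linear equation in $\theta$. So some nonzero
$\theta\in\Theta$ meets all $r$ requirements.

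The assignments $\Pr_0$ and $\Pr_\theta$ are strictly positive and give
the same answers. By Lemma~\ref{family}, $c$ and $d$ are strongly
independent under the first and dependent under the second.

Given $m,n\ge6$, take the largest $k$ and $l$ which fit. Then
$2^k>m/8$, so $4^k-1\ge\frac34 4^k>\frac{3}{256}m^2$, and likewise for
$l$. Finally, $(3/256)^2>10^{-4}$.
\end{proof}

\subsection{A fixed set of basic events}

When $\E$ is fixed, the assignments form a space of bounded dimension.
One might then hope for a bounded number of equalities, at least when
they are chosen for the particular pair. This fails too.

\begin{theorem}\label{fixed}
Fix a set $\E$ of at least three basic events. For $m,n\ge3$, the
maximum of $\kappa(c,d)$ over conditionals on $\E$ with $m$ and $n$
states is $\Theta(\log mn)$, with constants depending on $\E$. The upper
bound is attained by product rules chosen for the pair.
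\end{theorem}

The lower bound comes from the following construction.

\begin{lemma}\label{lagrange}
For every $k\ge1$ there are conditionals $c,d$ over three basic events,
with $O(k4^k)$ and $3$ states, such that $\kappa(c,d)\ge k/\log_281$.
\end{lemma}
\begin{proof}
We use only assignments under which the basic events $a,a',b$ are
independent, with probabilities $p,p',1/2$. Fair bits are read from $b$,
each from a new letter. Put $M=2^k$, and for $0\le i<M$ let
\[
p_i=\frac{2i+1}{2M},\qquad
w_i(p)=(-1)^{M-1-i}\,2^{-M}\binom{M-1}{i}\prod_{j\ne i}(p-p_j).
\]
These are Lagrange polynomials with a common normalization. We have
$w_i(p_j)=0$ for $j\ne i$, while
\[
w_i(p_i)=\gamma:=2^{-M}(M-1)!/M^{M-1}>0 .
\]

A machine can generate a variable $\xi\in\{-1,0,1\}$ with mean $w_i(p)$
as follows. Comparing $t$ fair bits, most significant first, with a
fixed integer $0\le j<2^t$ gives an indicator of mean $j/2^t$. This
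takes three states per step. Subtracting an indicator of mean $p_j$ from
the value of $a$ in a new letter gives a variable in $\{-1,0,1\}$ with
mean $p-p_j$. Multiply these variables over all $j\ne i$, then multiply
by an indicator of mean $2^{-M}\binom{M-1}{i}$ and by the sign
$(-1)^{M-1-i}$. The procedure takes $M+(M-1)(k+2)$ steps, with a bounded
number of states per step.

We code the signs $\pm1$ by the outputs $1$ and $0$. The conditional $d$
reads a fair sign $y$ from the first letter and emits it forever. This
needs three states. The machine for $c$ performs the following steps,
emitting $\bot$ unless stated otherwise.
\begin{enumerate}
\item It stores the same sign $y$.
\item It reads $k$ fair bits, emits them, and stores them as a number
$i$.
\item According to one more fair bit, it generates $\xi$ either with
mean $w_i(p)$, using $a$, or with mean $-w_i(p')$, using $a'$.
\item It reads one more fair sign. It emits $x=y\xi$ if $\xi\ne0$, and
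otherwise emits the new sign as $x$. Then it enters an absorbing state.
\end{enumerate}
The machine has $O(kM^2)$ states, and its only cycle is the final loop.
All steps occur at fixed times. Hence the two infinite output sequences
carry exactly the information $(i,x)$ and $y$, and their joint law is
\begin{equation}\label{law}
\Pr(i,x,y)=\frac1{4M}\Bigl(1+xy\,\frac{w_i(p)-w_i(p')}{2}\Bigr).
\end{equation}

For $p=p'$ this law is uniform, so $c$ and $d$ are independent. For
$(p,p')=(p_i,p_j)$ with $i\ne j$, the law differs from the uniform one
by $+\gamma xy/(8M)$ at the triples $(i,x,y)$ and by $-\gamma xy/(8M)$ at
the triples $(j,x,y)$, and nowhere else. Both marginals remain uniform,
so $c$ and $d$ are dependent.

Let $e$ be a compound. The triple $(i,x,y)$ determines its values at all
times. These values are eventually constant: take a finite input which
produces the triple, continue it with one repeated letter, and use
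counter-freeness of the machine for $e$. Denote the final value by
$e(i,x,y)$. There are finitely many triples, so $\Pr(e)$, including
whether it is defined, is determined by the law of the final value.

For each $i$, the function $(x,y)\mapsto e(i,x,y)$ is one of $3^4=81$
possible functions. Take $r$ compounds with $81^r<M$. By the pigeonhole
principle there are $i\ne j$ which give the same function for every one
of these compounds. For $(p,p')=(p_i,p_j)$, the two corrections to the
uniform law then cancel in the law of each final value. So all $r$
probabilities are the same for $(p_i,p_j)$ as for $(p_i,p_i)$, and they
do not determine independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}]
For the lower bound assume $m\ge n$. For large $m$, apply
Lemma~\ref{lagrange} with the largest $k$ which fits, ignoring any
further basic events. This gives
$\kappa(c,d)=\Omega(\log m)=\Omega(\log mn)$. For bounded $m$ it is
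enough to note that $\kappa(c,d)\ge1$ when $c$ and $d$ report the
present values of two different basic events.

For the upper bound fix $c$ and $d$, and take the $K=|\Omega|$
probabilities of the atoms as the variables $\theta$. The entries of
\eqref{D} are polynomials in $\theta$ of degree at most $2L$. Let $f_i$
be the sums of $D_\theta$ over $r$ independent random rectangles. Apply
Lemma~\ref{miss} with $\Theta_i=\{\theta:D_\theta\ne0\}$, $\delta=3/4$
and $\ell=r$. The probability that some nonzero $D_\theta$ escapes all
the rectangles is at most
\[
(2rL+1)^K\,r^K\,(3/4)^{r-K}.
\]
This is less than $1$ for $r=\lceil C\log L\rceil$, where $C$ depends
only on $K$.
\end{proof}

\section{Summary}

We have characterized independence of arbitrary temporal conditionals by
equalities of asymptotic probabilities, and determined how far such a
characterization can be shortened. For conditionals with $m$ and $n$
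states the results are as follows.

\begin{itemize}
\item With no bound on the number of basic events, $\Theta(m^2n^2)$
probabilities of compounds are necessary and sufficient in the worst
case ($m,n\ge6$). One list of product rules serves all pairs.
\item Over a fixed set of at least three basic events, with compounds
chosen for the pair, the worst-case number is $\Theta(\log mn)$
($m,n\ge3$).
\item Auxiliary conditionals which read the basic events directly reduce
the characterization to a single equality.
\item The latest time at which dependence can first appear lies between
$(m-1)(n-1)$ and $mn+\max(m,n)-1$ ($m,n\ge2$).
\end{itemize}

We have not determined this latest time exactly. Our list of $O(m^2n^2)$
product rules is obtained by a random choice, and we do not know an
explicit list of that length.

\end{document}
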